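# Ridge Regression with Deep Residual Networks Converges to a Cascade of Vector Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a wide two-layer network fitted by ridge regression converge to a ridgelet spectrum. Sonoda, Ishikawa and Ikeda conjectured that the same happens in each layer of a deep network. We solve the deep problem asymptotically for residual networks with any number $L$ of blocks, any input dimension $m$, and any admissible periodic activation. Depth turns the ridge penalty into an $L^q$ penalty, where $2/q=1+m/2+\dots+(m/2)^{L-1}$, with a sharp constant built from Zador's quantization constants. At the corresponding scale of the ridge parameter, we determine the limits of the minimal risk and of the learned function. For $m,L\ge2$, linear shrinkage is replaced by thresholding. Every global minimizer compresses the inputs on which it acts into fewer and fewer tiny clusters. Its first block is asymptotically the ridgelet transform of a quantization error, its later blocks are ridgelet transforms of point masses, and consecutive squared norms have ratio $m/2$. The conjectured layerwise convergence fails.

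## 1 INTRODUCTION

What do the weights of a trained network look like? For one hidden layer there is a precise answer. Sonoda, Ishikawa and Ikeda (2021) considered wide networks whose hidden parameters fill a box of size $A$. They proved that ridge regression with penalty $\beta$, target $f$ and input density $p$ gives output weights that approach $R[pf/(\beta+p)]$ as $A\to\infty$. Here $R$ is the ridgelet transform (Murata, 1996; Candès, 1998). They closed with a conjecture: in a deep network $f_2\circ f_1$, each layer should approach its own spectrum $R[f_\ell]$.

The deep problem is of a different kind. Each layer chooses the inputs of the next, so the risk is not convex and there is no linear normal equation to solve. Exact descriptions of weight decay at a given finite depth have mostly been confined to linear networks (see Section 5).

We solve the problem for residual networks. By the Plancherel formula, the ridge penalty of a block is essentially the integral of its squared output against Lebesgue measure. A block therefore pays for the volume it moves, however many inputs that volume contains. It is cheaper to gather nearby inputs into a tiny cluster and then move the cluster. We prove that a cascade of such steps is asymptotically optimal, and that every minimizer uses one.

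Our contributions are the following.

- We find the limits of the minimal risk and of the learned function at every depth (Theorem 3.1). For one block we recover $pf/(\beta+p)$.
- We find the exact asymptotic cost of representing a function (Theorem 3.2).
- We describe the hidden representations and the weights of all global minimizers (Theorems 3.3 and 3.4).
- We disprove the conjecture, with and without skip connections, when it is read in the limit of the two-layer theorem (Corollary 3.5).

Section 2 sets up the model and Section 3 states the results. Section 4 gives examples, Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the appendices.

**Notations.** Let $\mathbb T=\mathbb R/T\mathbb Z$, and let $\mu_A=da\,db$ on $[-A,A]^m\times\mathbb T$. We write $\|\cdot\|$ for the norm of $L^2(\mu_A;\mathbb R^m)$, $|G|$ for Lebesgue measure, and $B^m$ for the unit ball. The Fourier coefficients of $\sigma$ are $\hat\sigma(n)=T^{-1}\int_{\mathbb T}\sigma(t)e^{-2\pi int/T}dt$. On $\mathbb R^m$ we use $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$. Unless stated otherwise, limits are taken along a sequence $A\to\infty$, with $m$ and $L$ fixed.

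## 2 DEEP NETWORKS IN INTEGRAL REPRESENTATION

### 2.1 Ridgelet Transform with Bounded Weights

We use the activations of Sonoda et al. (2021).

**Assumption 2.1 (Admissibility).** The function $\sigma:\mathbb T\to\mathbb R$ is bounded and Borel, $\hat\sigma(0)=0$, and $T^{m+1}\sum_{n\ne0}|\hat\sigma(n)|^2|n|^{-m}=1$.

Periodized ReLU and tanh satisfy this after centering and scaling.

**Definition 2.2.** For $\gamma\in L^2(\mu_A;\mathbb R^m)$ and a finite $\mathbb R^m$-valued measure $\nu$ on $\mathbb R^m$, set
$$S[\gamma](x)=\int\gamma(a,b)\,\sigma(a\cdot x-b)\,d\mu_A,\qquad R[\nu](a,b)=\int\sigma(a\cdot x-b)\,d\nu(x).$$
A function $g$ is identified with the measure $g\,dx$. The *resolution* is the length
$$\varepsilon=(2A)^{-1}\|\sigma\|_{L^2(\mathbb T)}^{-2/m}.$$

Fubini's theorem gives
$$\langle\gamma,R[\nu]\rangle=\int S[\gamma]\cdot d\nu.\tag{1}$$
Expanding $\sigma$ in a Fourier series shows that $\int\sigma(a\cdot x-b)\sigma(a\cdot y-b)\,d\mu_A=k(x-y)$, where $\hat k(\xi)=w(\varepsilon\xi)$ and
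$$w(\xi)=T^{m+1}\sum_{n\neq0}\frac{|\hat\sigma(n)|^2}{|n|^m}\,\mathbf 1\{|\xi|_\infty\le 2\pi|n|A\varepsilon/T\}.$$
Hence
$$\|R[\nu]\|^2=(2\pi)^{-m}\int|\hat\nu(\xi)|^2w(\varepsilon\xi)\,d\xi.\tag{2}$$

The function $w$ does not depend on $A$. It is a nonincreasing function of a norm, with $0\le w\le1$, $w(\xi)\to1$ as $\xi\to0$, and $(2\pi)^{-m}\int w=1$. Theorems 3.1–3.4 use only these properties. They therefore also cover blocks with Gaussian or Matérn kernels.

**Proposition 2.3.** Every $v=S[\gamma]$ is uniformly continuous, vanishes at infinity, and satisfies $\|v\|_{L^2}\le\|\gamma\|$. Conversely, let $v\in L^2(\mathbb R^m;\mathbb R^m)$, with $w(\varepsilon\,\cdot)$ bounded away from zero on the support of $\hat v$. Then $v=S[\gamma]$ for some $\gamma$ with $\|\gamma\|^2=(2\pi)^{-m}\int|\hat v(\xi)|^2/w(\varepsilon\xi)\,d\xi$.

*Proof.* The $L^2$ bound follows from (1) and (2) by duality. Cauchy–Schwarz gives $|v(x)|^2\le k(0)\|\gamma\|^2$ and $|v(x)-v(y)|^2\le2(k(0)-k(x-y))\|\gamma\|^2$. A uniformly continuous function in $L^2$ vanishes at infinity. For the converse, extend $R$ to $L^2$ by (2), note that $S[R[g]]=k*g$, and take $\hat g=\hat v/w(\varepsilon\,\cdot)$. ∎

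### 2.2 Residual Networks

A *network* with $L$ blocks is a tuple $\gamma=(\gamma_1,\dots,\gamma_L)$. With $v_\ell=S[\gamma_\ell]$, its hidden states and its output are
$$X_0(x)=x,\qquad X_\ell=X_{\ell-1}+v_\ell(X_{\ell-1}),\qquad U=X_L-X_0.$$
Thus $U$ is the sum of the outputs of all blocks.

The input distribution $P$ has a bounded density $p$, and $\Omega=\{p>0\}$ is bounded. The target $f:\Omega\to\mathbb R^m$ is bounded and measurable. We minimize
$$J(\gamma)=\|f-U\|_{L^2(P)}^2+\beta E(\gamma),\qquad E(\gamma)=\sum_{\ell=1}^L\|\gamma_\ell\|^2.$$
A global minimizer exists (Appendix B.9). For $L=1$ this is the problem of Sonoda et al. (2021), applied to each coordinate of $f$.

### 2.3 Exponents and Constants

Define
$$q_\ell=\frac{2}{1+\frac m2+\dots+(\frac m2)^{\ell-1}},\qquad q=q_L,\qquad h_\ell=\varepsilon^{1-q/q_\ell},\qquad\theta_\ell=\frac q2\Big(\frac m2\Big)^{L-\ell},$$
and put $h_0=\varepsilon$. Then $q_{\ell+1}=2q_\ell/(m+q_\ell)$ and $\sum_\ell\theta_\ell=1$. The lengths satisfy $\varepsilon=h_0\ll h_1\ll\dots\ll h_L=1$ and
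$$h_{\ell+1}^2(\varepsilon/h_\ell)^m=\varepsilon^{2-q}\qquad(0\le\ell<L).\tag{3}$$

For $r>0$, Zador's quantization constant and its lower bound by balls are
$$Q_r=\inf_{Z}\,(\#Z)^{r/m}\int_{[0,1]^m}\operatorname{dist}(x,Z)^r\,dx,\qquad\underline Q_r=\frac m{m+r}|B^m|^{-r/m},$$
where $Z$ ranges over nonempty finite sets. Set $C_1=1$ and
$$C_{\ell+1}=\Big(1+\frac m{q_\ell}\Big)\Big(\frac{q_\ell}m\,Q_{q_\ell}C_\ell\Big)^{m/(m+q_\ell)}.\tag{4}$$
Define $\underline C_\ell$ by the same recursion with $\underline Q_r$ in place of $Q_r$.

### 2.4 The Cell Problem

The limit is expressed through a facility location problem that depends only on $m$ and $L$.

A *penalty* is a bounded nonincreasing function $\phi:[0,\infty)\to[0,\infty)$. Think of $\phi(t)$ as the loss of an input that can be moved only a distance $t$. A *configuration* is a cube $K$ together with finitely many *facilities* $z_i\in\mathbb R^m$, each with a *reach* $t_i\ge0$. At a point $x$ it induces the penalty
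$$\phi_x(t)=\phi\big(\max\{t_i:|z_i-x|\le t\}\big),\qquad\max\emptyset=0.$$
Define
$$V_1(\phi)=\inf_{t\ge0}\{t^2+\phi(t)\},\qquad V_{\ell+1}(\phi)=\inf_{\text{configurations}}\frac1{|K|}\Big\{\sum_it_i^2+\int_KV_\ell(\phi_x)\,dx\Big\}.\tag{5}$$
Finally, set
$$\Psi(s)=V_L\big(t\mapsto s(1-t)_+^2\big),\qquad\kappa(s)=1-\frac q2\,\frac{\Psi(s)}s-\Big(1-\frac q2\Big)\Psi'(s).$$
By Lemma A.1, $\Psi$ is concave and nondecreasing, with $0\le\Psi(s)\le s$. So $\kappa$ is defined off a countable set, is nondecreasing, and takes values in $[0,1]$. The same lemma gives
$$\min_{0\le t\le1}\{\underline C_Lt^q+s(1-t)^2\}\ \le\ \Psi(s)\ \le\ \min_{0\le t\le1}\{C_Lt^q+s(1-t)^2\}.\tag{6}$$

## 3 MAIN RESULTS

The loss and the penalty balance when
$$\beta\,\varepsilon^{2-q}\to\lambda\in(0,\infty).\tag{7}$$
For one block, this says that $\beta\to\lambda$.

**Main Claim (Theorems 3.1 and 3.4).** Under (7), global minimizers satisfy
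$$U\rightharpoonup\kappa\Big(\frac{p|f|^{2-q}}{\lambda}\Big)f,$$
apart from countably many $\lambda$. For $L\ge2$ their weights satisfy
$$\gamma_1\approx R[(\pi-\mathrm{id})\mathbf 1_G],\qquad\gamma_{\ell+1}\approx R\Big[\varepsilon^m\sum_{z\in Z_\ell}v_{\ell+1}(z)\,\delta_z\Big].$$
Here $Z_\ell$ is a codebook of about $h_\ell^{-m}$ points, and $\pi:G\to Z_1$ quantizes the inputs on which the network acts.

### 3.1 The Limit of Deep Ridge Regression

**Theorem 3.1.** Assume (7), and put $s(x)=p(x)|f(x)|^{2-q}/\lambda$.

(a) The minimal risk converges:
$$\min J\to J_\infty:=\lambda\int_\Omega|f|^q\,\Psi(s)\,dx.$$

(b) Suppose that $\Psi$ is differentiable at $s(x)$ for almost every $x$ with $f(x)\neq0$. This holds for all but countably many $\lambda$. Then every sequence of global minimizers satisfies
$$U\rightharpoonup\kappa(s)f\ \text{ weakly in }L^2(P),\qquad\varepsilon^{q-2}E\to\int_\Omega|f|^q\big(\Psi(s)-s\Psi'(s)\big)dx.$$
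The second limit is positive unless the first is zero.

(c) If $m=1$ or $L=1$, then (b) holds for every $\lambda$, with strong convergence of $U$. In this case $\kappa(s)$ is the minimizer over $t\in[0,1]$ of $C_Lt^q+s(1-t)^2$.

(d) If $m\ge2$ and $L\ge2$, then $\kappa(s)=0$ for $s<\underline C_L/2$.

For $L=1$ we get $\kappa(s)=s/(1+s)$, so the limit is $pf/(\lambda+p)$. Part (d) shows that a deep network discards weak signals entirely, although its penalty is quadratic in the weights. The activation enters only through $\varepsilon$.

### 3.2 The Representation Cost

If the network must approximate a given function, the cell problem can be evaluated in every dimension.

**Theorem 3.2.** Let $u:\Omega\to\mathbb R^m$ be bounded and measurable. Every sequence of networks with $U\to u$ in $L^2(P)$ satisfies
$$\liminf\ \varepsilon^{q-2}E\ \ge\ C_L\int_\Omega|u|^q\,dx.$$
For some such sequence, $\varepsilon^{q-2}E$ converges to the right-hand side.

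Thus the rescaled ridge penalty $\Gamma$-converges to an $L^q$ penalty. As $L$ grows, $q$ tends to $1$ if $m=1$, equals $2/L$ if $m=2$, and tends to $0$ exponentially if $m\ge3$.

### 3.3 Quantization of the Hidden States

**Theorem 3.3.** Let $L\ge2$, and consider networks with $E=O(\varepsilon^{2-q})$, such as the minimizers under (7). For all $t,\eta>0$ there is $M$ with the following property. For large $A$, one can remove a set of measure at most $\eta$ from $\{x\in\Omega:|U(x)|\ge t\}$ so that the remainder $G$ satisfies:

(a) $h_\ell/M\le|X_\ell-X_{\ell-1}|\le Mh_\ell$ on $G$, for $1\le\ell\le L$;

(b) for $1\le\ell<L$, the least number of balls of radius $\varepsilon$ that cover $X_\ell(G)$ lies between $|G|h_\ell^{-m}/M$ and $Mh_\ell^{-m}$.

So the $\ell$-th representation of $G$ occupies volume $O((\varepsilon/h_\ell)^m)$, which tends to zero. The clusters appear even when $p$ and $f$ are constant.

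### 3.4 Ridgelet Spectra of the Blocks

**Theorem 3.4.** Let $L\ge2$, assume (7), and consider networks with $J(\gamma)\le\min J+o(1)$.

(a) $\|\gamma_\ell\|^2=\theta_\ell E+o(\varepsilon^{2-q})$ for every $\ell$.

(b) Let $M_A\to\infty$ arbitrarily slowly. There are sets $Z_\ell$ with $\#Z_\ell\le M_Ah_\ell^{-m}$ for large $A$, sets $G\subset\Omega$, and maps $\pi:G\to Z_1$, such that
$$\big\|\gamma_1-R[(\pi-\mathrm{id})\mathbf 1_G]\big\|^2+\sum_{\ell=1}^{L-1}\Big\|\gamma_{\ell+1}-R\Big[\varepsilon^m\sum_{z\in Z_\ell}v_{\ell+1}(z)\delta_z\Big]\Big\|^2=o(\varepsilon^{2-q}).$$

For minimizers with a nonzero limit in Theorem 3.1(b), these errors are negligible relative to each $\|\gamma_\ell\|^2$, and $\|\gamma_\ell\|^2/\|\gamma_{\ell+1}\|^2\to m/2$.

**Corollary 3.5.** Let $L\ge2$ and keep $\beta$ fixed. Then global minimizers satisfy $U\to f$ in $L^2(P)$, while $\|\gamma_\ell\|\to0$ for every $\ell$. The same holds for the plain composition $U=S[\gamma_2]\circ S[\gamma_1]$.

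If the layers converged in $L^2$ to spectra $R[f_\ell]$ with $f_\ell\in L^2$, then (2) would force every $f_\ell$ to vanish. Such limits cannot represent $f\neq0$. In this sense the conjecture is false.

### 3.5 Finite Width and Finite Samples

Replace $\mu_A$ by $\mu_{A,d}=\frac{(2A)^mT}d\sum_{j\le d}\delta_{(a_j,b_j)}$, and replace $P$ by the empirical measure $P_N$ of $N$ independent samples. This gives ridge regression for a residual network of width $d$.

**Proposition 3.6.** Fix $A$ and $\beta$. Suppose that $\sigma$ is continuous and that $\mu_{A,d}\to\mu_A$ weakly. Almost surely, every sequence of empirical minimizers $\gamma^{d,N}$ with $d,N\to\infty$ has a subsequence converging to a global minimizer $\gamma$ of $J$ in the following sense. The measures $\gamma_\ell^{d,N}\mu_{A,d}$ converge weakly to $\gamma_\ell\mu_A$, the norm of each block converges, and the hidden states converge uniformly on $\Omega$.

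Our theorems therefore describe finite networks when $d,N\to\infty$ first and $A\to\infty$ afterwards.

## 4 EXAMPLES

Take $m=1$, $L=2$, and a constant function $u$ on the unit interval. The first block rounds each input to a grid of spacing $h$, at cost $h^2/12$. The second moves each of the $1/h$ grid points by $u$, at cost $\varepsilon u^2$ per point. The best choice is $h^3=6\varepsilon u^2$, with total cost $(9/16)^{1/3}\varepsilon^{2/3}|u|^{4/3}$. Theorem 3.2 says that no network does better to leading order.

| $m$ | $L$ | $q$ | Order of the cluster counts | Shares of $E$ |
|---|---|---|---|---|
| 1 | 2 | $4/3$ | $\varepsilon^{-1/3}$ | $1/3,\ 2/3$ |
| 2 | 2 | $1$ | $\varepsilon^{-1}$ | $1/2,\ 1/2$ |
| 2 | any | $2/L$ | $\varepsilon^{-2(1-\ell/L)}$ | $1/L$ each |
| 3 | 3 | $8/19$ | $\varepsilon^{-45/19},\ \varepsilon^{-27/19}$ | $9/19,\ 6/19,\ 4/19$ |

In the plane, two blocks turn ridge into an $L^1$ penalty. Hexagonal quantizers are optimal there (Fejes Tóth, 1953), so $Q_2=5/(18\sqrt3)$ and $C_2\approx0.8009$. Since $\underline C_2\approx0.7979$, the two sides of (6) differ by less than $0.4\%$.

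For $m\ge3$, Zador's (1982) random-codebook bound $Q_r\le\Gamma(1+r/m)|B^m|^{-r/m}$ gives $Q_r/\underline Q_r\le1+r/m$ for $r\le2$. Hence $C_L/\underline C_L\le e^{2/(m-2)}$ at every depth.

## 5 RELATED WORKS

The closest work is Sonoda et al. (2021). We take from it the model of a block, the admissibility condition, and the question. Its argument rests on the linear normal equation, which is unavailable for $L\ge2$.

**Deep Kernel Models.** Bohn et al. (2019) proved a representer theorem for compositions of kernel layers. Owhadi (2023) studied ridge-regularized residual networks with kernel blocks and their infinite-depth limit. Representer theorems allow one point mass per sample and leave the hidden states to be optimized. Theorems 3.3 and 3.4 count the clusters and point masses that matter when the sample is infinite.

**Representation Costs.** Exact costs are known for shallow ReLU networks (Savarese et al., 2019; Ongie et al., 2020). They are also known for deep linear networks, where the exponent $2/L$ comes from homogeneity (Gunasekar et al., 2018; Dai et al., 2021). For deep ReLU networks, Jacot (2023) bounds the infinite-depth cost between two notions of rank. Boix-Adsera (2025) computes the cost of linear residual networks and gives similar rank bounds for nonlinear ones. We know of no earlier exact limit, constant included, for nonlinear residual networks at every finite depth.

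**Neural Collapse.** Classifiers tend to collapse each class to a point (Papyan et al., 2020), and Zangrando et al. (2024) connect such collapse in intermediate layers to $L^2$ regularization. Our problem has no classes. The penalty creates the clusters and determines their number.

**Transport and Quantization.** The idea of squeezing mass before moving it is known from the vanishing of the $L^2$ geodesic distance on diffeomorphism groups (Michor and Mumford, 2005; Jerrard and Maor, 2019). Shared transport also underlies branched transport (Xia, 2003). The constants $Q_r$ are classical (Zador, 1982; Graf and Luschgy, 2000). A similar hierarchy of scales gives the order of magnitude of bounded-depth Euclidean spanning trees (Clementi et al., 2005). Our reduction of arbitrary networks to a location problem uses the majorant proof of the large sieve (see Montgomery, 1978).

## 6 CONCLUSION

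Ridge regression with deep residual networks has an exact limit, governed by quantization. The ridgelet transform still describes each block, but it acts on a quantization error or on point masses, at scales that shrink with $\varepsilon$.

The results have the following limits.

- The hidden parameters $(a,b)$ are uniformly distributed, as in the two-layer theorem, and the residual stream has the dimension of the input.
- We describe global minimizers and do not show that gradient descent finds them.
- For $m,L\ge2$, the function $\Psi$ is given by (5) and bounded by (6), but we have no elementary formula for it.
- At fixed $\beta$ we prove that the weights vanish, but we do not determine their rate or shape.

## REFERENCES

- B. Bohn, C. Rieger and M. Griebel (2019). A representer theorem for deep kernel learning. *JMLR* 20.
- E. Boix-Adsera (2025). On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.
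- E. J. Candès (1998). *Ridgelets: Theory and Applications.* PhD thesis, Stanford University.
- A. Clementi et al. (2005). Divide and conquer is almost optimal for the bounded-hop MST problem on random Euclidean instances. *SIROCCO*.
- Z. Dai, M. Karzand and N. Srebro (2021). Representation costs of linear neural networks: analysis and design. *NeurIPS*.
- L. Fejes Tóth (1953). *Lagerungen in der Ebene, auf der Kugel und im Raum.* Springer.
- S. Graf and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions.* Springer.
- S. Gunasekar, J. Lee, D. Soudry and N. Srebro (2018). Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*.
- A. Jacot (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*.
- R. Jerrard and C. Maor (2019). Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. *Ann. Global Anal. Geom.* 55.
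- P. Michor and D. Mumford (2005). Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. *Doc. Math.* 10.
- H. Montgomery (1978). The analytic principle of the large sieve. *Bull. AMS* 84.
- N. Murata (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks* 9.
- G. Ongie, R. Willett, D. Soudry and N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- H. Owhadi (2023). Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. *Physica D* 444.
- V. Papyan, X. Y. Han and D. Donoho (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117.
- P. Savarese, I. Evron, D. Soudry and N. Srebro (2019). How do infinite width bounded norm networks look in function space? *COLT*.
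- S. Sonoda, I. Ishikawa and M. Ikeda (2021). Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. *AISTATS*. arXiv:2007.03441.
- Q. Xia (2003). Optimal paths related to transport problems. *Commun. Contemp. Math.* 5.
- P. Zador (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28.
- E. Zangrando, P. Deidda, S. Brugiapaglia, N. Guglielmi and F. Tudisco (2024). Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991.

## A PROPERTIES OF THE CELL PROBLEM

Write $\phi^\tau=\phi(\cdot+\tau)$. In a step from $\ell$ to $\ell+1$, write $r=q_\ell$ and $q'=q_{\ell+1}$. The recursion (4) is equivalent to
$$\inf_{\rho>0}\{C_\ell Q_r\rho^{-r/m}+t^2\rho\}=C_{\ell+1}t^{q'},\tag{8}$$
and likewise for the underlined constants.

**Lemma A.1.** For every $\ell$ the following hold.

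(i) $V_\ell$ is monotone and concave, $0\le V_\ell(\phi)\le\phi(0)$, and $V_\ell(\phi+c)=V_\ell(\phi)+c$. In particular, $V_\ell$ is 1-Lipschitz in the supremum norm.

(ii) For each $M$ there is a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that $V_\ell(\phi)\le V_\ell(\phi^\tau)+\omega(\tau)$ for all $\phi\le M$.

(iii) $V_\ell(c^{q_\ell}\phi(\cdot/c))=c^{q_\ell}V_\ell(\phi)$ for $c>0$.

(iv) $V_\ell(M\mathbf 1_{[0,t)})\le C_\ell t^{q_\ell}$. For each $t_0$ there is $M$ for which equality holds for all $t\le t_0$.

(v) $\inf_t\{\underline C_\ell t^{q_\ell}+\phi(t)\}\le V_\ell(\phi)\le\inf_t\{C_\ell t^{q_\ell}+\phi(t)\}$.

*Proof.* All parts are elementary for $\ell=1$. Assume them for $\ell$. Since $\phi_x(t+|x-y|)\le\phi_y(t)$, part (ii) shows that the integrand in (5) is continuous. Repeating a configuration periodically does not increase its value, so we may take $K$ as large as we wish.

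(i) These properties pass through (5), because $\phi\mapsto\phi_x$ is linear and order preserving. The empty configuration gives $V_{\ell+1}(\phi)\le\phi(0)$.

(ii) Let $\tau\le1$ and $g=\tau^{1/(2m)}$. Take a nearly optimal configuration for $\phi^\tau$, of value at most $M+1$, on a cube of side at least $1$. Increase every reach $t_i\ge\sqrt\tau$ by $\tau$. Divide $K$ into cubes of side between $g/2$ and $g$, and add a facility of reach $2\sqrt\tau$ in each. The term $|K|^{-1}\sum t_i^2$ grows by $O(\sqrt\tau)$.

Within any distance $t\ge\sqrt m\,g$ of a point of $K$, the largest reach has grown by at least $\tau$. So the new induced penalty satisfies $(\phi_x^{\rm new})^{\sqrt m g}\le(\phi^\tau)_x$. Apply (i) and (ii) at level $\ell$.

(iii) Multiply the reaches by $c$, and dilate $K$ and the facility positions by $c^{q'/r}$. Both terms in (5) are multiplied by $c^{q'}$, because $2-mq'/r=q'$.

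(iv) Let $t>0$ and $\phi=M\mathbf 1_{[0,t)}$. It suffices to consider facilities of reach exactly $t$. If they form the set $Z$, then $\phi_x=M\mathbf 1_{[0,\operatorname{dist}(x,Z))}$. The definition of $Q_r$ and (8) give
$$\inf_{K,Z}\frac1{|K|}\Big\{t^2\#Z+C_\ell\int_K\operatorname{dist}(x,Z)^r\,dx\Big\}=C_{\ell+1}t^{q'}.\tag{9}$$
This proves the upper bound.

For the lower bound, fix $D>0$. By induction and monotonicity, there is $M$ with $V_\ell(\phi_x)\ge C_\ell\min(\operatorname{dist}(x,Z),D)^r$. Let $K$ have side at least $D$, and suppose that $y\in K$ has $\operatorname{dist}(y,Z)>D$. Adding $y$ to $Z$ costs at most $t_0^2$. On the part of $K$ within $D/3$ of $y$, it lowers the truncated integral by at least
$$C_\ell(2^r-1)(D/3)^r\cdot2^{-m}|B^m|(D/3)^m.$$
Choose $D$ so that this exceeds $t_0^2$. After finitely many additions the truncation is inactive, and (9) applies.

(v) The upper bound follows from (i) and (iv), since $\phi\le\phi(t)+\phi(0)\mathbf 1_{[0,t)}$. For the lower bound, induction gives
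$$V_\ell(\phi_x)\ge\min\Big\{\phi(0),\ \min_i\big[\underline C_\ell|x-z_i|^r+\phi(t_i)\big]\Big\}.$$
Partition $K$ according to which term is least, and let $G_i$ be the part belonging to facility $i$. Among sets of a given volume, the ball centered at $z_i$ minimizes $\int|x-z_i|^r$. Using (8) with $\rho=1/|G_i|$ when $|G_i|>0$, we obtain
$$t_i^2+\underline C_\ell\int_{G_i}|x-z_i|^r\,dx\ \ge\ t_i^2+\underline C_\ell\underline Q_r|G_i|^{1+r/m}\ \ge\ \underline C_{\ell+1}t_i^{q'}|G_i|.$$
Summing over the parts proves the claim. ∎

We also need a weighted version. For $\alpha\in(0,\infty)^L$, define $V_\ell^\alpha$ by (5) with the squared reaches at level $\ell$ multiplied by $\alpha_\ell$.

**Lemma A.2.** There are constants $\bar\alpha_\ell>0$ with $V_\ell^\alpha(\phi)=\bar\alpha_\ell V_\ell(\phi/\bar\alpha_\ell)$, and $\bar\alpha_L=\prod_\ell\alpha_\ell^{\theta_\ell}$.

*Proof.* Take $\bar\alpha_1=\alpha_1$. At level $\ell+1$, dilate a configuration by $c$ and keep its reaches. By Lemma A.1(iii), this replaces $\bar\alpha_\ell$ by $c^r\bar\alpha_\ell$ and $\alpha_{\ell+1}$ by $c^{-m}\alpha_{\ell+1}$. Choose $c$ to make them equal. Their common value is $\bar\alpha_{\ell+1}=\bar\alpha_\ell^{m/(m+r)}\alpha_{\ell+1}^{r/(m+r)}$, and iterating gives the exponents $\theta_\ell$. ∎

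In particular, $V_\ell^\alpha$ has properties (i) and (ii).

## B PROOFS

Fix a cube $I_0\supset\Omega$, and extend $f$ and $u$ by zero. For $L\ge2$, write $r=q_{L-1}$ and $h=h_{L-1}$. Then
$$\varepsilon^{2-r}h^r=(\varepsilon/h)^m=\varepsilon^{2-q}.\tag{10}$$

### B.1 Peaks of a Block

**Lemma B.1.** For $\Lambda\ge1$ there are constants $c_\Lambda\ge1$, independent of $A$, with $c_\Lambda\to1$ as $\Lambda\to\infty$, such that the following hold.

(a) If a finite set $Z$ is $\Lambda\varepsilon$-separated and $t_z\in\mathbb R^m$, then $\|R[\sum_Zt_z\delta_z]\|^2\le c_\Lambda\varepsilon^{-m}\sum_Z|t_z|^2$.

(b) Every $v=S[\gamma]$ has a $\Lambda\varepsilon$-separated set $Z$ of *peaks* with $\varepsilon^m\sum_Z|v(z)|^2\le c_\Lambda\|\gamma\|^2$ and
$$v(y)\ne0\ \Longrightarrow\ \text{there is }z\in Z\text{ with }|z-y|<\Lambda\varepsilon\text{ and }|v(z)|\ge|v(y)|.\tag{11}$$

*Proof.* (a) By a change of variables in (2), assume $\varepsilon=1$. Take a Schwartz function $\psi\ge0$ with $\int\psi=1$ and $\hat\psi$ supported in the open unit ball. Put
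$$w_\Lambda(\xi)=\sup_{|\zeta|\le\Lambda^{-1/2}}w(\xi+\zeta),\qquad W=w_\Lambda*\big(\Lambda^m\psi(\Lambda\,\cdot)\big).$$
Then $W\ge w\int_{|\zeta|\le\sqrt\Lambda}\psi$. Since $w$ is an integrable nonincreasing function of a norm, $\int w_\Lambda$ is finite and tends to $(2\pi)^m$. The Fourier transform of $W$ vanishes at all differences of distinct points of $Z$. Therefore
$$\int\Big|\sum_Zt_ze^{-i\xi\cdot z}\Big|^2W(\xi)\,d\xi=\sum_Z|t_z|^2\int w_\Lambda,$$
and (a) follows from (2).

(b) Choose points successively. Each one maximizes $|v|$ outside the open $\Lambda\varepsilon$-balls around the earlier ones. Stop if this maximum is zero. Since $v$ vanishes at infinity, every $y$ with $v(y)\ne0$ is eventually covered, and the first ball to cover it gives (11).

For a finite $Z'\subset Z$, apply (1) to $\nu=\sum_{Z'}v(z)\delta_z$. By (a),
$$\sum_{Z'}|v(z)|^2\le\|\gamma\|\Big(c_\Lambda\varepsilon^{-m}\sum_{Z'}|v(z)|^2\Big)^{1/2}.$$
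This proves the bound. ∎

### B.2 The Lower Bound

A *scheme* of depth $L$ consists of numbers $\varepsilon>0$ and $\Lambda\ge1$, Borel vector fields $v_1,\dots,v_L$, and locally finite sets $Z_1,\dots,Z_{L-1}$, such that each pair $(v_{\ell+1},Z_\ell)$ satisfies (11). Define $X_\ell$ and $U$ as for networks. The energies of the scheme are the measures
$$e_1=|v_1|^2dx,\qquad e_{\ell+1}=\varepsilon^m\sum_{z\in Z_\ell}|v_{\ell+1}(z)|^2\delta_z.$$
By Proposition 2.3 and Lemma B.1, a network with its peaks is a scheme, and
$$e_\ell(\mathbb R^m)\le c_\Lambda\|\gamma_\ell\|^2.\tag{12}$$

Schemes can be translated. They can also be dilated: multiplying positions, displacements and $\varepsilon$ by $c$ multiplies the energies by $c^{m+2}$. A sequence of schemes is *tame* if $\varepsilon\to0$ and $\log\Lambda=o(\log(1/\varepsilon))$. In that case $\Lambda\varepsilon=o(h_1)$.

**Lemma B.2.** Let $I$ be an open cube and $I'\subset I$ a closed cube. If a tame sequence has $\sum_\ell e_\ell(I)=O(\varepsilon^{2-q})$, then for $1\le\ell\le L$,
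$$\lim_{M\to\infty}\limsup_{\varepsilon\to0}\big|\{x\in I':|X_\ell(x)-x|>Mh_\ell\}\big|=0.$$

*Proof.* For $\ell=1$, use Chebyshev's inequality and $h_1^2=\varepsilon^{2-q}$. Assume the claim for some $\ell<L$. Consider the points $x\in I'$ with
$$|X_\ell-x|\le Mh_\ell\quad\text{and}\quad|v_{\ell+1}(X_\ell)|>M'h_{\ell+1}.$$
For small $\varepsilon$, property (11) places each of them within $2Mh_\ell$ of some $z\in Z_\ell\cap I$ with $|v_{\ell+1}(z)|>M'h_{\ell+1}$. By (3), there are $O(h_\ell^{-m}/M'^2)$ such $z$. So these $x$ have measure $O(M^m/M'^2)$. Choose $M$ large, and then $M'$ large. Since $h_\ell\le h_{\ell+1}$, the claim follows for $\ell+1$. ∎

**Lemma B.3.** Fix an open cube $I$, weights $\alpha$, and a bound $M$. For every tame sequence of schemes and every sequence of penalties $\phi\le M$,
$$\varepsilon^{q-2}\sum_\ell\alpha_\ell e_\ell(I)+\int_I\phi(|U|)\,dx\ \ge\ |I|\,V_L^\alpha(\phi)-o(1).$$

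*Proof.* For $L=1$, integrate $\alpha_1|v_1|^2+\phi(|v_1|)\ge V_1^\alpha(\phi)$. Let $L\ge2$ and argue by induction. Since $V_L^\alpha(\phi)\le M$, we may assume that the first term is at most $M|I|$. Fix a closed cube $I'\subset I$ and $\tau>0$.

*Step 1: the last block defines a configuration.* On the cube $I'/h$, use the facilities $z/h$ with reaches $|v_L(z)|$, for $z\in Z_{L-1}\cap I$. The penalty induced by $\phi^\tau$ at $x/h$ is
$$\psi_x(t)=\phi\big(\tau+\max\{|v_L(z)|:z\in Z_{L-1}\cap I,\ |z-x|\le ht\}\big).$$
Put $D(x)=|X_{L-1}(x)-x|/h$. By Lemma B.2, outside a subset of $I'$ of measure $o(1)$ we have $hD(x)\le\tau$, and the $\Lambda\varepsilon$-ball around $X_{L-1}(x)$ lies in $I$. Also $\Lambda\varepsilon\le\tau h$ for small $\varepsilon$. At these points, (11) gives
$$\phi(|U(x)|)\ge\psi_x(D(x)+\tau).\tag{13}$$

*Step 2: the earlier blocks pay for reaching the facilities.* Fill $I'$, up to measure $o(1)$, with disjoint open grid cubes $\Delta$ of diameter $\tau h$. If $y$ is the center of $\Delta$ and $x\in\Delta$, then
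$$\psi_x^{\tau}\ge\psi_y^{2\tau}\ge\psi_x^{3\tau}.$$
Translate $y$ to the origin and dilate by $1/h$. Then $\Delta$ becomes a fixed cube, and the first $L-1$ fields form a tame sequence with resolution $\varepsilon/h=\varepsilon^{q/r}$. Apply the induction hypothesis with the penalty $\psi_y^{2\tau}$. By (10), $(\varepsilon/h)^{r-2}h^{-2}=\varepsilon^{q-2}$. Undoing the dilation and using Lemma A.1(ii) therefore gives
$$\varepsilon^{q-2}\sum_{\ell<L}\alpha_\ell e_\ell(\Delta)+\int_\Delta\psi_x(D(x)+\tau)\,dx\ \ge\ \int_\Delta V_{L-1}^\alpha(\psi_x)\,dx-|\Delta|\big(\omega(3\tau)+o(1)\big).$$
The $o(1)$ is uniform in $\Delta$, because the induction hypothesis applies to the sequence of worst cubes.

*Step 3: summation.* By (10), $\varepsilon^{q-2}e_L(I)=h^m\sum_{z\in Z_{L-1}\cap I}|v_L(z)|^2$. Sum Step 2 over $\Delta$ and use (13). The exceptional sets contribute $o(1)$, since all penalties are at most $M$. Thus the left side of the lemma is at least
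$$\alpha_Lh^m\sum_{z\in Z_{L-1}\cap I}|v_L(z)|^2+\int_{I'}V_{L-1}^\alpha(\psi_x)\,dx-|I|\,\omega(3\tau)-o(1).$$
By (5), the first two terms total at least $|I'|V_L^\alpha(\phi^\tau)$. Apply Lemma A.1(ii), then let $\tau\to0$ and $I'\uparrow I$. ∎

**Lemma B.4.** If $\prod_\ell\alpha_\ell^{\theta_\ell}=1$, then every tame sequence satisfies
$$\liminf\Big[\lambda\varepsilon^{q-2}\sum_\ell\alpha_\ell e_\ell(\mathbb R^m)+\int p\,(|f|-|U|)_+^2\,dx\Big]\ge J_\infty.$$

*Proof.* Lemma A.2 gives $V_L^\alpha=V_L$. Lemma A.1(iii) gives, pointwise,
$$\lambda V_L\Big(\frac p\lambda(|f|-\cdot)_+^2\Big)=\lambda|f|^q\Psi(s).\tag{14}$$
Replace $p$ and $f$ by their averages $\bar p$ and $\bar f$ on a fixed grid in $I_0$, and apply Lemma B.3 in each grid cube. The replacement changes the integral in the statement by $O(\|p-\bar p\|_{L^1}+\|f-\bar f\|_{L^1})$, uniformly in $U$. By Lemma A.1(i), the same bound holds for the integral of (14). Refine the grid. ∎

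### B.3 The Upper Bound

A *tree* of depth $L$ on a cube $I$ consists of:

- a finite partition of $I$ into cubes, called leaves, each marked *served* or *idle*; the served leaves form the set $Z_0$;
- finite sets of nodes $Z_1,\dots,Z_{L-1}\subset I$ and maps $\pi_\ell:Z_{\ell-1}\to Z_\ell$ for $1\le\ell<L$, with $\pi_1$ constant on leaves;
- a reach $t:Z_{L-1}\to[0,\infty)$, constant on leaves if $L=1$.

Let $n_0$ be Lebesgue measure on $Z_0$. For $\ell\ge1$, let $n_\ell$ be $\varepsilon^m$ times counting measure on $Z_\ell$. The cost of the tree is
$$\mathcal T=\sum_{\ell=1}^{L-1}\int|\pi_\ell(z)-z|^2\,dn_{\ell-1}+\int t^2\,dn_{L-1}.$$
For a served point $x$, let $\bar t(x)$ be the reach of its ancestor in $Z_{L-1}$. For an idle point, put $\bar t(x)=0$.

A family of trees, indexed by small $\varepsilon$, is *regular* if two conditions hold. First, the sides of the leaves, the distances between nodes of one level, and the distances from nodes to $\partial I$ are all at least a constant times $h_1$. Second, served points are uniformly within $o(1)$ of their ancestors in $Z_{L-1}$.

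**Lemma B.5.** For every cube $I$, penalty $\phi$ and $\eta>0$, there is a regular family with
$$\limsup\Big[\varepsilon^{q-2}\mathcal T+\int_I\phi(\bar t)\,dx\Big]\le|I|\,(V_L(\phi)+\eta).$$

*Proof.* For $L=1$, use one leaf and a nearly optimal reach.

Let $L\ge2$ and take a nearly optimal configuration $(K,z_i,t_i)$. We may assume that the $z_i$ are distinct interior points of $K$. Indeed, projecting them onto $K$ does not increase the value, and Lemma A.1(ii) allows a small perturbation. Divide $K$ into small cubes $\Delta$, and put
$$\psi_\Delta(t)=\phi\Big(\max\Big\{t_i:\sup_{x\in\Delta}|z_i-x|\le t\Big\}\Big).$$
For $x\in\Delta$ we have $V_{L-1}(\psi_\Delta)\le V_{L-1}(\phi_x)+\omega(\operatorname{diam}\Delta)$.

On each $\Delta$, take the trees of depth $L-1$ given by induction for $\psi_\Delta$, at a resolution $\varepsilon'\to0$. Consider an element of the top level, with reach $t$. Send it to a facility of largest reach among those with $\sup_{x\in\Delta}|z_i-x|\le t$, breaking ties by index. If there is none, delete it and its descendants, and make the corresponding leaves idle.

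The new edges are no longer than the old reaches, and the new penalty $\phi(\bar t)$ equals the old penalty $\psi_\Delta(\bar t)$. Let $\mathcal T'$ be the cost of all edges. If the cubes and the tolerances are small enough, then
$$\limsup\Big[\varepsilon'^{\,r-2}\mathcal T'+\sum_it_i^2+\int_K\phi(\bar t)\,dx\Big]\le|K|\,(V_L(\phi)+\eta).\tag{15}$$

Choose $h'=(1+o(1))h$ so that translates of $h'K$ tile $I$, and set $\varepsilon'=\varepsilon/h'$. In each tile put a copy of this tree, dilated by $h'$ but with the reaches $t_i$ unchanged. One tile contributes
$$\varepsilon^{q-2}\Big(h'^{\,m+2}\mathcal T'+\varepsilon^m\sum_it_i^2\Big)+h'^{\,m}\int_K\phi(\bar t)\,dx.$$
By (10), this is $(1+o(1))h'^{\,m}$ times the bracket in (15). Summing over the tiles gives the bound.

The old separations become at least a constant times $h'\varepsilon'^{\,1-r/2}\asymp h_1$, and the new ones at least a constant times $h\ge h_1$. Each served point lies in the same tile as its ancestors. So the family is regular. ∎

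**Lemma B.6.** Under (7), $\limsup\min J\le J_\infty$.

*Proof.* Take grid averages $\bar p,\bar f$ as in Lemma B.4. In each grid cube, apply Lemma B.5 with $\phi=(\bar p/\lambda)(|\bar f|-\cdot)_+^2$. Add the last map
$$\pi_L(z)=z+\min(t(z),|\bar f|)\,\bar f/|\bar f|,$$
with $\pi_L(z)=z$ if $\bar f=0$. We realize these trees by networks. Below, $O(\varepsilon^\infty)$ means smaller than every power of $\varepsilon$.

*First block.* Let $g=(\pi_1-\mathrm{id})\mathbf 1_{Z_0}$, which is bounded and affine on each leaf. Choose an even Schwartz function $\chi$ with $0\le\hat\chi\le1$, with $\hat\chi=1$ near $0$, and with $\hat\chi$ supported where $w\ge1/(1+\eta)$. Set $v_1=g*\varepsilon^{-m}\chi(\cdot/\varepsilon)$. Proposition 2.3 gives $\|\gamma_1\|^2\le(1+\eta)\int|g|^2$.

Convolution with $\chi$ reproduces affine functions, and $h_1/\varepsilon=\varepsilon^{-q/2}$. Hence $v_1=g+O(\varepsilon^\infty)$ at distance at least $\sqrt{\varepsilon h_1}$ from the boundaries of the leaves.

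*Later blocks.* Choose an even $\zeta\in C_c^\infty$ with $0\le\zeta\le w$, supported where $w$ is bounded away from zero, such that $c:=(2\pi)^{-m}\int\zeta\ge1/(1+\eta)$. Let $\hat\varphi=\zeta/c$. Then $\varphi(0)=1$ and $\hat\varphi^2/w\le(1+\eta)\hat\varphi$. For $\ell\ge2$, put $t_z=\pi_\ell(z)-z$ and
$$v_\ell(y)=\sum_{z\in Z_{\ell-1}}t_z\,\varphi\Big(\frac{y-z}\varepsilon\Big).$$
There are $O(h_1^{-m})$ nodes, separated by a constant times $h_1$, and $\varphi$ decays rapidly. Proposition 2.3 gives
$$\|\gamma_\ell\|^2\le(1+\eta)\varepsilon^m\sum_{z,z'}t_z\cdot t_{z'}\,\varphi\Big(\frac{z-z'}\varepsilon\Big)=(1+\eta)\varepsilon^m\sum_z|t_z|^2+O(\varepsilon^\infty).$$
Thus $E$ is at most $1+\eta$ times the total cost of the trees, up to $O(\varepsilon^\infty)$. Moreover, $y=z+O(\varepsilon^\infty)$ implies $y+v_\ell(y)=\pi_\ell(z)+O(\varepsilon^\infty)$.

*Output.* Discard the points within $\sqrt{\varepsilon h_1}$ of a node or of a leaf boundary. They have measure $o(1)$. Up to $O(\varepsilon^\infty)$, every remaining served point follows its path in the tree, and every remaining idle point stays in place. At these points,
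$$|\bar f-U|=(|\bar f|-\bar t)_++o(1),\qquad|U|\le\|f\|_\infty+o(1).$$
All the $v_\ell$ are bounded uniformly in $\varepsilon$, so the discarded points contribute $o(1)$ to the loss. By Lemma B.5 and (14),
$$\limsup J(\gamma)\le J_\infty+O\big(\eta+\|p-\bar p\|_{L^1}+\|f-\bar f\|_{L^1}\big).$$
Let $\eta\to0$ and refine the grid. ∎

### B.4 Theorem 3.1

(a) Use peaks with $\Lambda=\log(1/\varepsilon)$. Since $|f-U|\ge(|f|-|U|)_+$, inequality (12) and Lemma B.4 give $\liminf\min J\ge J_\infty$. Lemma B.6 gives the reverse bound.

(b) The concave function $\Psi$ has countably many corners, and $p|f|^{2-q}$ has countably many level sets of positive measure. So the hypothesis fails for at most countably many $\lambda$.

Comparison with $\gamma=0$ shows that $\|U\|_{L^2(P)}$ and $\varepsilon^{q-2}E$ are bounded. Pass to a subsequence along which $U\rightharpoonup\bar U$ and $\varepsilon^{q-2}E\to\bar E$. Use the same networks as competitors for perturbed problems. For bounded $g$, real $\delta$ and $\lambda'>0$, part (a) gives
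$$J_\infty(f+\delta g,\lambda)\le J_\infty(f,\lambda)+2\delta\langle f-\bar U,g\rangle_{L^2(P)}+\delta^2\|g\|_{L^2(P)}^2,$$
$$J_\infty(f,\lambda')\le J_\infty(f,\lambda)+(\lambda'-\lambda)\bar E.$$

The integrand (14) is locally Lipschitz in $(f,\lambda)$, uniformly in $x$. For almost every $x$, its gradient in $f$ is $2p(1-\kappa(s))f$, and its derivative in $\lambda$ is $|f|^q(\Psi(s)-s\Psi'(s))$. Where $f=0$, both vanish, since the integrand lies between $0$ and $p|f|^2$. So we may differentiate under the integral. Perturbations of both signs identify $\bar U$ and $\bar E$ as claimed.

By (6), $\Psi(s)/s\to1$ as $s\to0$. If $\Psi(s)=s\Psi'(s)$, concavity then forces $\Psi$ to be the identity on $[0,s]$, and so $\kappa(s)=0$. This proves the positivity statement.

(c) In dimension one, $Q_r=\underline Q_r=2^{-r}/(1+r)$. So in both cases $C_L=\underline C_L$, and (6) is an equality. Since $q>1$, the minimizer $t\in(0,1)$ is unique. Hence $\Psi'(s)=(1-t)^2$ and $qC_Lt^{q-1}=2s(1-t)$. Substitution gives $\kappa(s)=t$. By (a) and (b),
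$$\|f-U\|_{L^2(P)}^2\to J_\infty-\lambda\bar E=\int p|f|^2\Psi'(s)\,dx=\|f-\bar U\|_{L^2(P)}^2.$$
Weak convergence together with convergence of norms gives strong convergence.

(d) Here $q\le1$. If $2s\le\underline C_L$, then $\underline C_Lt^q+s(1-t)^2\ge s$ on $[0,1]$. So $\Psi(s)=s$ in this range, and $\kappa=0$ in its interior. ∎

### B.5 Theorem 3.2

Convergence in $L^2(P)$ implies convergence in Lebesgue measure on $\Omega$. Fix $t_0,\eta>0$, and take $M$ from Lemma A.1(iv). Let $g=\min(|u|,t_0)$, and let $\bar g$ be its average on a grid in $I_0$.

Use peaks with $\Lambda=\log(1/\varepsilon)$. In each grid cube, apply Lemma B.3 with unit weights and $\phi=M\mathbf 1_{[0,(\bar g-\eta)_+)}$. The set $\{|U|<g-\eta/2\}$ has measure $o(1)$. By (12), therefore,
$$\liminf\varepsilon^{q-2}E\ \ge\ C_L\int(\bar g-\eta)_+^q\,dx-M\,\big|\{\bar g>g+\eta/2\}\big|.$$
Refine the grid, then let $\eta\to0$, with $t_0\ge\|u\|_\infty$. This proves the lower bound.

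For attainment, apply Theorem 3.1(a) with $f=u$. Since $\Psi\le C_L$, the minimizers satisfy
$$\limsup\big[\lambda^{-1}\|u-U\|_{L^2(P)}^2+\varepsilon^{q-2}E\big]\le C_L\int_\Omega|u|^q\,dx$$
for each fixed $\lambda$. Take a diagonal sequence with $\lambda\to0$. ∎

### B.6 Theorem 3.3

Use peaks with $\Lambda=1$. By Lemma B.2, after removing measure $\eta/2$ we have $|X_\ell-x|\le M_0h_\ell$ for all $\ell$, for some constant $M_0$. This gives the upper bound in (a).

It also gives the lower bound in (b). The remaining points that $X_\ell$ sends into one $\varepsilon$-ball lie in a ball of radius $(M_0+1)h_\ell$.

For the other two bounds, work backwards. Since $|U|\ge t$ and $h_{L-1}\to0$, we have $|X_L-X_{L-1}|\ge t/2$ for large $A$. Suppose that $|X_{\ell+1}-X_\ell|\ge ch_{\ell+1}$ on the remaining set, for some $1\le\ell<L$ and $c>0$. By (11), its image under $X_\ell$ lies within $\varepsilon$ of the peaks of height at least $ch_{\ell+1}$. By (3) and (12), there are at most $M'h_\ell^{-m}$ of these, for some constant $M'$. This is the upper bound in (b).

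Now remove the inputs within $3c'h_\ell$ of these peaks. For a small constant $c'$, they have measure at most $\eta/(2L)$. On the rest, for large $A$,
$$|X_\ell-X_{\ell-1}|\ge3c'h_\ell-\varepsilon-M_0h_{\ell-1}\ge c'h_\ell.$$
This is the lower bound in (a), and it continues the induction. ∎

### B.7 Theorem 3.4

Use peaks with $\Lambda=\log(1/\varepsilon)$. By hypothesis, $E=O(\varepsilon^{2-q})$ and
$$\lambda\varepsilon^{q-2}E+\|f-U\|_{L^2(P)}^2\to J_\infty.\tag{16}$$

(a) Pass to a subsequence along which $\varepsilon^{q-2}\|\gamma_\ell\|^2\to a_\ell$ for every $\ell$. Lemma B.4, (12) and (16) give
$$\sum_\ell\alpha_\ell a_\ell\ge\sum_\ell a_\ell\quad\text{whenever}\quad\prod_\ell\alpha_\ell^{\theta_\ell}=1.$$
Equality holds at $\alpha=(1,\dots,1)$. By Lagrange's condition, $(a_\ell)$ is proportional to $(\theta_\ell)$. Since $\sum\theta_\ell=1$, part (a) follows.

(b) Put $\delta=M_A^{-1/3}$ and
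$$G=\{x\in\Omega:|X_\ell-X_{\ell-1}|\ge\delta h_\ell\text{ for }2\le\ell\le L\}.$$
By Theorem 3.3(a), $U\mathbf 1_{\Omega\setminus G}\to0$ in measure. Let $Z_\ell$ consist of the peaks of $v_{\ell+1}$ of height at least $\delta h_{\ell+1}$. By (3) and (12), $\#Z_\ell=O(\delta^{-2}h_\ell^{-m})$, which is at most $M_Ah_\ell^{-m}$ for large $A$.

Define truncated fields
$$\tilde v_1=v_1\mathbf 1_G,\qquad\tilde v_\ell=v_\ell\,\mathbf 1\{|v_\ell|\ge\delta h_\ell\}\quad(\ell\ge2).$$
With the sets $Z_\ell$ they form a scheme, and its output $\tilde U$ equals $U$ on $G$. Off $G$, the original output tends to zero in measure. Hence
$$\int p\,(|f|-|\tilde U|)_+^2\,dx\le\|f-U\|_{L^2(P)}^2+o(1).$$
Let $\tilde E_\ell$ be the total mass of the $\ell$-th energy of this scheme. Lemma B.4 and (16) give
$$\sum_\ell\tilde E_\ell\ge E-o(\varepsilon^{2-q}).$$

Set $\nu_1=v_1\mathbf 1_G\,dx$ and $\nu_{\ell+1}=\varepsilon^m\sum_{Z_\ell}v_{\ell+1}(z)\delta_z$. By (1), $\langle\gamma_\ell,R[\nu_\ell]\rangle=\tilde E_\ell$. By (2) and Lemma B.1(a), $\|R[\nu_\ell]\|^2\le c_\Lambda\tilde E_\ell$. Therefore
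$$\sum_\ell\|\gamma_\ell-R[\nu_\ell]\|^2\le E-(2-c_\Lambda)\sum_\ell\tilde E_\ell=o(\varepsilon^{2-q}).$$

Finally, for $x\in G$, let $\pi(x)$ be a point of $Z_1$ nearest to $X_1(x)$. By (11), $|v_1-(\pi-\mathrm{id})|\le\Lambda\varepsilon$ on $G$. By (2),
$$\big\|R[\nu_1]-R[(\pi-\mathrm{id})\mathbf 1_G]\big\|^2\le|\Omega|\Lambda^2\varepsilon^2=o(\varepsilon^{2-q}).\qquad∎$$

### B.8 Corollary 3.5

For $L\ge2$ and fixed $\beta$, we have $\beta\varepsilon^{2-q}\to0$. Monotonicity in $\beta$ and Theorem 3.1(a) give $\limsup\min J\le\lambda C_L\int|f|^q$ for every $\lambda>0$. So $\min J\to0$, and both terms of $J$ tend to zero.

For the plain composition, approximate $f$ in $L^2(P)$ by a band-limited Schwartz function $g$. Take a band-limited Schwartz vector field with $\varphi(y)=y+O(|y|^2)$, and set
$$v_1=\delta^4g,\qquad v_2(y)=\delta^{-1}\varphi(y/\delta^3).$$
Then $v_2\circ v_1=g+O(\delta)$. For fixed $\delta$ and large $A$, Proposition 2.3 realizes this pair with
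$$E=\delta^8\|g\|_{L^2}^2+\delta^{3m-2}\|\varphi\|_{L^2}^2.$$
Letting $\delta\to0$ and then $g\to f$ shows again that $\min J\to0$. ∎

### B.9 Existence of Minimizers and Proposition 3.6

Fix $A$ and $\beta$. A minimizing sequence for $J$ is bounded, so a subsequence converges weakly. Its blocks converge pointwise. By the proof of Proposition 2.3, they are uniformly bounded and equicontinuous. Hence the hidden states converge uniformly on $\bar\Omega$. Weak lower semicontinuity of $E$ gives a minimizer. The same argument shows that $J$ is continuous in norm.

For Proposition 3.6, apply the law of large numbers on a countable dense subset of $C(\bar\Omega;\mathbb R^m)$. Almost surely,
$$\|f-F_N\|_{L^2(P_N)}\to\|f-F\|_{L^2(P)}$$
whenever continuous functions $F_N$ converge uniformly to $F$.

The empirical minimizers have bounded norms. Along a subsequence, these norms converge and the measures $\gamma_\ell^{d,N}\mu_{A,d}$ converge weakly. Testing against continuous functions and using Cauchy–Schwarz shows that each limit has the form $\gamma_\ell\mu_A$, with
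$$\|\gamma_\ell\|\le\lim\|\gamma_\ell^{d,N}\|_{L^2(\mu_{A,d})}.\tag{17}$$
Since $\sigma$ is uniformly continuous, the blocks are uniformly bounded, equicontinuous and pointwise convergent. So the hidden states converge uniformly on $\bar\Omega$, and $J(\gamma)$ is at most the limit of the empirical minima.

Conversely, restrict any continuous $\gamma'$ to the atoms of $\mu_{A,d}$. Its empirical risk converges to $J(\gamma')$. Such $\gamma'$ are dense, so the limit of the empirical minima is at most $\min J$. Thus $\gamma$ is a global minimizer, and equality holds in (17) for every $\ell$. ∎
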